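\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,parskip,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Val}{Val}

\begin{document}
\title{Optimal or Adaptive: The Price of Learning the Smoothness Constant for Minimax Optimal and Subgame Perfect Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Subgame Perfect Gradient Method of Grimmer, Shu, and Wang is minimax optimal for $L$-smooth convex minimization, and it remains optimal after each oracle response. We ask how much of this optimality must be given up to run faster on functions that are $\ell$-smooth for an unknown $\ell<L$. We consider deterministic methods with $N$ queries in dimension at least $2N+1$, for large $N$.

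A method within a factor $1+2^{-k}$ of minimax optimal, where $k\le N$, must in the worst case spend $k-O(\log N)$ queries at the speed dictated by $L$. One method matches this bound up to $o(N)$ queries for all $\ell\ge \exp(-N^{1/7})L$ at once. Subgame perfection is far more restrictive and has a sharp threshold at the factor $1+2/(\e N)$. For fixed $c<1/\e$, a method within a factor $1+2c/N$ of subgame perfect removes only an $O(1/N)$ fraction of the initial suboptimality on \emph{every} function with $\ell\le L/N^3$. For $c>1/\e$, the rate $O(\ell\norm{x_0-x_\star}^2/N^2)$ is attainable for $\exp(-N^{1/7})\le\ell/L\le N^{-4}$, and we find its optimal leading constant.
\end{abstract}

\section{Introduction}
We study black-box minimization of a convex function $f:\R^d\to\R$ when a valid, but possibly loose, bound $L$ on its smoothness constant is known. Let $x_\star$ be the minimizer nearest to the starting point $x_0$, and let $f_\star=f(x_\star)$. After $N$ queries, the Optimized Gradient Method (OGM) \cite{DT,KF} bounds the normalized suboptimality of its output by
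\[
\frac{f(x_N)-f_\star}{L\norm{x_0-x_\star}^2/2}\le\frac1{\tau_{0,N}},\qquad\text{where }\tau_{0,N}\sim \frac{N^2}2 .
\]
In high dimension, no deterministic method has a better guarantee \cite{Drori}. Grimmer, Shu, and Wang \cite{GSW} went beyond this minimax optimality. Their Subgame Perfect Gradient Method (SPGM) has, at each iteration, the best possible guarantee over the functions consistent with the responses seen so far.

Backtracking methods learn something else from the same responses, namely that $f$ is smoother than promised. The authors of \cite{GSW} regard the two kinds of learning as orthogonal. They leave open whether SPGM can accommodate backtracking, and they call for methods that learn in both ways. We show that, in their game, the two goals conflict, and we determine the trade-off.

As an example, take $f(x)=\ell x^2/2$ with $\ell=L/N^3$. We will see that every subgame perfect method ends with $f(x_N)\ge(1-O(1/N))f(x_0)$. In contrast, there is an \emph{exactly} minimax optimal method that, without knowing $\ell$, ends with $f(x_N)\le(2+o(1))f(x_0)/N^2$. This is the guarantee of OGM tuned to $\ell$. Minimax optimality also has a cost on some functions, but an exponentially small relaxation removes most of it.

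\subsection{Approximate optimality in the minimization game}
A \emph{method} is a deterministic rule that knows $L$ and $N$. It queries $x_0,\dots,x_{N-1}$, receives $(f_i,g_i)=(f(x_i),\nabla f(x_i))$, and outputs $x_N$. We assume $d\ge 2N+1$ throughout. Our lower bounds allow arbitrary queries. Our algorithms are gradient span methods, meaning that $x_n\in x_0+\operatorname{span}\{g_0,\dots,g_{n-1}\}$.

Let $\cF_\ell$ be the class of $\ell$-smooth convex functions that have a minimizer. For a history $\cH=\{(x_i,f_i,g_i)\}_{i=0}^{n-1}$, let $\Val(\cH)$ be the smallest normalized suboptimality that can be guaranteed, with $N-n$ more queries, on all $f\in\cF_L$ agreeing with $\cH$. For $\eps\ge0$, we call a method
\begin{itemize}
\item \emph{$\eps$-minimax optimal} if its normalized suboptimality is at most $(1+\eps)/\tau_{0,N}$ on all of $\cF_L$;
\item \emph{$\eps$-subgame perfect} if, for each history $\cH$ that it generates, including the empty one, its normalized suboptimality is at most $(1+\eps)\Val(\cH)$ on all $f\in\cF_L$ agreeing with $\cH$.
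\end{itemize}
The second property implies the first. Taking $\eps=0$ gives the two notions of \cite{GSW}.

We measure how well a method $A$ adapts to $\ell\le L$ by its \emph{effective budget}
\[
N_\ell(A,f)=\left(\frac{\ell\norm{x_0-x_\star}^2}{f(x_N)-f_\star}\right)^{1/2},\qquad N_\ell(A)=\inf_{f\in\cF_\ell}N_\ell(A,f),
\]
where $N_\ell(A,f)=\infty$ if $x_N$ is a minimizer. OGM tuned to $\ell$ has the largest possible effective budget, $N+O(\log N)$. The guarantee for $\cF_L$ alone gives only about $N\sqrt{\ell/L}$.

\subsection{Main results}
Define $k(\eps)=\min\{N,\max\{0,\log_2(1/\eps)\}\}$, with $k(0)=N$. Our first theorem says that $\eps$-minimax optimality forces $k(\eps)$ queries to be spent at the slow speed, and no more.

\begin{theorem}\label{thm:mm}
Let $N$ be sufficiently large and $\eps\ge0$. The following hold with absolute constants.
\begin{enumerate}
\item[(a)] Every $\eps$-minimax optimal method $A$ satisfies, for every $0<\ell\le L$,
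\[
N_\ell(A)\le N-\bigl(1-\sqrt{\ell/L}\bigr)k(\eps)+O(\log N).
\]
\item[(b)] There is an $\eps$-minimax optimal method $A$, depending only on $L$, $N$, and $\eps$, such that whenever $\exp(-N^{1/7})\le\ell/L\le1$,
\[
N_\ell(A)\ge N-\bigl(1-\sqrt{\ell/L}\bigr)k(\eps)-O(N^{6/7}).
\]
Moreover, for each $f\in\cF_\ell$ with $g_0\neq 0$, the same bound holds for $N_\ell(A,f)$ with $k(\eps+\chi^2)$ in place of $k(\eps)$, where $\chi=\norm{g_1-g_0}/\norm{g_0}$.
\end{enumerate}
\end{theorem}

For instance, a worst-case loss of $1+2^{-N/2}$ frees half of the budget, and a loss of $1+2^{-\sqrt N}$ frees almost all of it. With $\eps=0$ and $\ell/L$ fixed, no method improves the leading constant of its guarantee on $\cF_\ell$. By the last sentence of the theorem, this obstruction comes only from functions whose gradient changes by an exponentially small relative amount over the first step.

For subgame perfection, the critical relaxation is of order $1/N$, and below it every sufficiently smooth function is hard. Define
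\[
\rho(c)=\begin{cases}0&\text{if }c\le1/\e,\\ (1+\ln c)/c&\text{if }1/\e<c<1,\\ 1&\text{if }c\ge1.\end{cases}
\]

\begin{theorem}\label{thm:sp}
Fix $c>0$, set $\eps=2c/N$, and let $N\to\infty$. The error terms in (a) and (b) depend only on $c$ and $N$.
\begin{enumerate}
\item[(a)] If $c<1/\e$, then every $\eps$-subgame perfect method satisfies, on every $f\in\cF_{L/N^3}$,
\[
f(x_N)-f_\star\ge\bigl(1-O(1/N)\bigr)\bigl(f(x_0)-f_\star\bigr).
\]
\item[(b)] Every $\eps$-subgame perfect method $A$ has $N_\ell(A)\le\bigl(\rho(c)+\e\sqrt{\ell/L}+o(1)\bigr)N$ for all $0<\ell\le L$.
\item[(c)] Let $c>1/\e$ and fix $\rho_0<\rho(c)$. For all large $N$, there is an $\eps$-subgame perfect method $A$ with $N_\ell(A)\ge\rho_0N$ for all $\ell$ satisfying $\exp(-N^{1/7})\le\ell/L\le N^{-4}$.
\end{enumerate}
\end{theorem}

Both theorems rest on one trade-off. Suppose the responses so far are those of an affine function. A momentum step $v\ge1$ times as long as that of SPGM earns about $v$ iterations of progress if the function continues to be affine. It earns about $1/v$ against the worst response. A slightly longer step is therefore a bet at even odds.

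An $\eps$-minimax optimal method may stake its winnings again, so its spare progress can double at each step, but cannot grow faster while it is small. This gives $\log_2(1/\eps)$. An $\eps$-subgame perfect method must protect its winnings, and may risk only an $\eps/2$ fraction of its projected final progress. This gives a differential equation that blows up within the budget when $c>1/\e$ and does not when $c<1/\e$.

\subsection{Related work}
\paragraph{Optimal and subgame perfect methods.}
OGM is the only minimax optimal fixed-step method \cite{GJP}. Subgame perfect methods for nonsmooth problems are given in \cite{GW}. The recent preprint \cite{AH} extends SPGM and its matching lower bound to arbitrary histories and unrestricted queries. Our Proposition~\ref{prop:value} is this value formula. We claim no novelty for it and include a short proof for completeness. These works find the best guarantee for one function class. We ask what a method can achieve on a smaller class while it stays near that guarantee.

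\paragraph{Adaptive methods.}
Many methods attain the accelerated rate up to a constant factor without knowing the smoothness constant \cite{Nes,Lan,LL,SM}. Closest to our question is the work of Luner and Grimmer \cite{LG}, who combine smoothness estimation with an SPGM-type subproblem. Their method builds on the backtracking method OBL of Park and Ryu \cite{PR}, and its core is subgame perfect against a relaxed class of oracles. This does not contradict Theorem~\ref{thm:sp}, which concerns the original game. Our fast phase in Section~\ref{sec:fast} uses a variant of the OBL induction.

\paragraph{Costs of adaptivity.}
Carmon and Hinder \cite{CH} bound a price of adaptivity in stochastic convex optimization. Hiding curvature beyond the visited points is a familiar device. It is used in \cite{YY} for parameter-free methods and in \cite{SB} for gradient descent with an unknown order of smoothness. Compounding the winnings of bets is the basis of parameter-free online learning \cite{OP}. Our adversary smooths a maximum of affine functions, as in \cite{GN}. We know of no earlier trade-off between adaptivity to smoothness and the exact optimality notions above.

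\subsection{Outline}
Section~\ref{sec:prelim} recalls the value of a subgame. Section~\ref{sec:upper} introduces betting steps and proves Theorems~\ref{thm:mm}(b) and~\ref{thm:sp}(c). Section~\ref{sec:lower} proves the lower bounds. Proofs of the preliminary facts are in Appendix~\ref{sec:deferred}.

\section{Preliminaries}\label{sec:prelim}
From now on we normalize $L=1$ and $x_0=0$, and write $K=1/\ell$ and $t_+=\max\{t,0\}$.

\subsection{Histories and their certificates}
A \emph{history} consists of $n\ge1$ responses of a $1$-smooth convex function. As in \cite{GSW}, set $x_i^+=x_i-g_i$ and $f_i^+=f_i-\norm{g_i}^2/2$. If $f$ is convex and $(1/K)$-smooth with $K\ge1$, then cocoercivity (see \cite{THG}) gives
\begin{equation}\label{eq:Q}
Q_{i,j}:=f_i^+-f_j^+-\ip{g_j,x_i^+-x_j^+}\ge\frac{K-1}2\norm{g_i-g_j}^2\ge0.
\end{equation}
Let $m$ be the first index minimizing $f_i^+$, and define
\[
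b=f_m^+,\qquad y=x_m^+,\qquad M(u)=\max_{i<n}\bigl\{f_i^++\ip{g_i,u-x_i^+}\bigr\}.
\]
The descent lemma gives $f(y)\le b$. Define
\begin{equation}\label{eq:tau}
\tau=\inf_{u:\,M(u)<b}\frac{\norm u^2}{2(b-M(u))},\qquad p=\sqrt{2\tau}.
\end{equation}
Up to redundant constraints, \eqref{eq:tau} is the dual of the SPGM subproblem. We call $p$ the \emph{progress} of the history. Along a run, $\tau_n$ and $p_n$ refer to the first $n$ responses.

\begin{lemma}\label{lem:cert}
We have $\tau\ge2$, with equality if $n=1$ and $g_0\ne0$. Extending a history does not decrease $\tau$. If $\tau=\infty$, then $y$ minimizes $f$. Otherwise \eqref{eq:tau} has a unique minimizer $z$, which lies in $-\tau\conv\{g_i\}$, and
\begin{equation}\label{eq:cert}
\tau(M(u)-b)+\tfrac12\norm u^2\ge\tfrac12\norm{u-z}^2\qquad\text{for all }u.
\end{equation}
\end{lemma}

We write $\xi=b-M(z)=\norm z^2/(2\tau)$. If all gradients equal $-\norm{g_0}v$ for a unit vector $v$, with $g_0\ne0$, then $b-M(u)=\norm{g_0}(\ip{v,u}-B)$, where $B=\max_i\ip{v,x_i^+}$. In that case
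\begin{equation}\label{eq:affine}
\tau=2B/\norm{g_0}.
\end{equation}

\subsection{The value of a subgame}
In terms of progress, the OGM recurrence and its final step are
\[
F(p)=1+\sqrt{1+p^2},\qquad F_\star(p)=\sqrt{1/2}+\sqrt{1/2+p^2}.
\]
Note that $F(p)^2/2=p^2/2+F(p)$. Let $V_j=F_\star\circ F^{j}$, where $F^j$ is the $j$th iterate, and let $P=V_{N-1}(2)=\sqrt{2\tau_{0,N}}$.

\begin{lemma}\label{lem:V}
For $p\ge1$, we have $1/\e\le V_j'(p)\le1$ and $V_{j+1}(p)\ge V_j(p)+1$. For $p\ge2$,
\[
p+j\le F^j(p)\le V_j(p)\le p+j+1+\tfrac12\ln(j+1).
\]
\end{lemma}

\begin{proposition}[\cite{GSW,AH}]\label{prop:value}
A history of $1\le n\le N$ responses with progress $p$ has $\Val(\cH)=2/V_{N-n}(p)^2$. When $n=N$, this value is attained by the output
\begin{equation}\label{eq:out}
x_N=y+\frac{\sqrt2}{F_\star(p)}(z-y).
\end{equation}
\end{proposition}

\section{Adaptive strategies for the minimization game}\label{sec:upper}
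Our algorithms stop and output $y$ if $\tau$ becomes infinite. All of our guarantees then hold trivially, so we assume in this section that $\tau$ stays finite. We set $\eta=N^{-1/7}$ and take $N$ large.

\subsection{Betting steps}
Given a history, let $\delta=F(p)$. A \emph{bet with stake} $s\in[0,\delta-2]$ is the query
\[
x_n=y+\alpha(z-y),\qquad\text{where }\alpha=2/\lambda\text{ and }\lambda=\delta-s.
\]
Stake zero gives the step of SPGM, and a positive stake lengthens it. We use primes for the extended history and define the \emph{payout} $X$ by
\[
\tau'=\tau+\delta-s+X.
\]
The next lemma shows that a bet loses at most its stake.

\begin{lemma}\label{lem:bet}
Let $g=g_n$, $D=b-f_n^+$, $w=z-z'$, and $\theta=\lambda^2/2-\lambda\in[0,\tau]$. Then
\begin{align}
(\tau'-\tau)\xi'&\ge\tau D_++\tfrac12\norm w^2,\label{eq:b1}\\
\theta D+\tfrac12\norm w^2&\ge\lambda\xi'+\theta Q_{m,n}+\tfrac12\norm{\lambda g-w}^2,\label{eq:b2}\\
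X\xi'&\ge(\tau-\theta)D_++\theta Q_{m,n}+\tfrac12\norm{\lambda g-w}^2.\label{eq:b3}
\end{align}
In particular $X\ge0$, and a bet with stake zero gives $p'\ge F(p)$.
\end{lemma}
\begin{proof}
The range of $\theta$ follows from $2\le\lambda\le\delta$ and $\delta^2/2-\delta=\tau$. For \eqref{eq:b1}, put $u=z'$ in \eqref{eq:cert} and use $M(z')\le M'(z')=b-D_+-\xi'$ and $\norm{z'}^2=2\tau'\xi'$.

Next, $f_n^++\ip{g,z'-x_n^+}\le M'(z')\le f_n^+-\xi'$, which rearranges to
\[
\ip{g,x_n-z}\ge\xi'+\norm g^2-\ip{g,w}.
\]
By definition, $D=Q_{m,n}+\norm g^2+\ip{g,y-x_n}$ and $\theta(y-x_n)=\lambda(x_n-z)$. Hence
\[
\theta D\ge\theta Q_{m,n}+\lambda\xi'+\tfrac{\lambda^2}2\norm g^2-\lambda\ip{g,w},
\]
which is \eqref{eq:b2}. Combining \eqref{eq:b1} and \eqref{eq:b2} gives \eqref{eq:b3}.
\end{proof}

We give two conditions under which bets win. The first allows large stakes and requires nearly constant gradients.

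\begin{lemma}\label{lem:flat}
If $\norm{g_i-g_0}\le\norm{g_0}/2$ for all $i\le n$, then $\tau'\ge\tau\bigl(1+\alpha(1-9\alpha)\bigr)$.
\end{lemma}
\begin{proof}
Since $\theta\le\lambda/\alpha$, \eqref{eq:b2} gives $D_+\ge\alpha(\xi'-\ip{g,w})$. Insert this in \eqref{eq:b1} and minimize over $w$ to get $(\tau'-\tau)\xi'\ge\tau\alpha\xi'-\tau^2\alpha^2\norm g^2/2$. By Lemma~\ref{lem:cert}, $\norm{z'}\ge\tau'\norm{g_0}/2\ge\tau'\norm g/3$. Thus $\norm g^2\le18\xi'/\tau$.
\end{proof}

The second requires only that $f$ be slightly smoother than promised. A small stake is then returned almost twofold, unless this bet and the next have a large total payout.

\begin{lemma}\label{lem:double}
There is an absolute constant $C_0$ with the following property. Suppose $f$ is $(1/K)$-smooth with $K\ge1+\eta$, and a history has $p\ge\eta^{-2}$. Consider two consecutive bets from this history, with stakes $s,s'\le\eta^2p$ and payouts $X,X'$. Then
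\[
X+X'>\eta^2p\qquad\text{or}\qquad X\ge(2-C_0\eta)s.
\]
\end{lemma}
\begin{proof}
Assume $X+X'\le\eta^2p$. Quantities belonging to the second bet carry one more prime. Each of $\lambda$, $\lambda'$, $\tau'-\tau$, and $\tau''-\tau'$ equals $(1+O(\eta^2))p$. Each of $\theta,\theta',\tau',\tau''$ equals $(1+O(\eta^2))p^2/2$. By \eqref{eq:b1},
\[
\norm{w'}^2\le\frac{\tau''-\tau'}{\tau''}\norm{z''}^2=O(\eta^2)\norm{z''}^2.
\]
Hence $\norm{z''}=(1+O(\eta))\norm{z'}$ and $\xi''=(1+O(\eta))\xi'$. We show that $w$ and $w'$ are nearly equal and yet have little positive correlation, so that $w$ must be small.

First, \eqref{eq:b3} and \eqref{eq:Q} give $\norm{g-w/\lambda}^2=O(\eta^2\xi'/p)$ and $\norm{g-g_m}^2=O(\eta\xi'/p)$. The same bounds hold for the second bet, whose best index $m'$ is $m$ or $n$. By the triangle inequality,
\begin{equation}\label{eq:close}
\norm{w/\lambda-w'/\lambda'}^2=O(\eta\xi'/p).
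\end{equation}

Second, put $u=z''$ in \eqref{eq:cert} for the original history, and then apply \eqref{eq:b2} to both bets:
\[
(\tau''-\tau)\xi''\ge\tau(D_++D'_+)+\tfrac12\norm{w+w'}^2\ge\lambda\xi'+\frac\tau{\tau'}\lambda'\xi''+\ip{w,w'}.
\]
Thus $\ip{w,w'}\le O(\eta p\xi')$. Expanding the square in \eqref{eq:close} now yields $\norm w^2=O(\eta p\xi')$.

By \eqref{eq:b2}, it follows that $\theta D\ge(1-O(\eta))\lambda\xi'$. Finally,
\[
\tau-\theta=s\left(\frac{\delta+\lambda}2-1\right)\ge s(\lambda-2)=\frac{2s\theta}\lambda,
\]
so \eqref{eq:b3} gives $X\ge(\tau-\theta)D/\xi'\ge(2-O(\eta))s$.
\end{proof}

\subsection{The fast phase}\label{sec:fast}
Once a method has enough spare progress, it can afford to search for $K$. Let $J=\lceil1/\eta\rceil$. A \emph{block with guess} $\kappa\ge1$ makes $J+2$ queries $\hat x_0,\dots,\hat x_J,\hat y_J$, defined as follows. Set $A_j=(p+j\sqrt\kappa)^2/2$, $a_j=A_j-A_{j-1}$, $\hat x_0=y$, and $\hat z_0=z$. With $\hat g_j=\nabla f(\hat x_j)$ and $\hat y_j=\hat x_j-\kappa\hat g_j$, let
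\[
\hat x_j=\frac{A_{j-1}\hat y_{j-1}+a_j\hat z_{j-1}}{A_j},\qquad\hat z_j=\hat z_{j-1}-a_j\hat g_j,\qquad j=1,\dots,J.
\]
The block \emph{succeeds} if it raises the progress by at least $J\sqrt\kappa$, and \emph{fails} otherwise.

The \emph{fast phase} starts with $\kappa=\exp(1/\eta)$. It runs blocks as long as $\kappa\ge(1+2/J)^2$ and at least $J+2$ queries remain, and it multiplies $\kappa$ by $\e^{-\eta}$ after each failure. It spends any remaining queries on bets with stake zero.

\begin{lemma}\label{lem:fast}
Suppose the fast phase starts after $n_1$ responses.
\begin{enumerate}
\item[(i)] For every $1$-smooth convex $f$ and $n_1\le n\le N$, we have $p_N\ge p_n+N-n-2\eta^{-3}$.
\item[(ii)] If $f$ is $(1/K)$-smooth with $1\le K\le\exp(1/\eta)$, then $p_N\ge p_{n_1}+\sqrt K\,(N-n_1-O(\eta N))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Successful blocks and bets with stake zero gain at least one unit of progress per query. The other queries after time $n$ belong to at most $\eta^{-2}+1$ failed blocks and one block already under way. There are at most $2\eta^{-3}$ of them, and they do not decrease the progress. This proves (i).

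We claim that a block with $\kappa\le K$ succeeds. Let $\bar M$ and $\bar b$ belong to the history at its end, and let $\phi_j=f(\hat x_j)-\kappa\norm{\hat g_j}^2/2$. We show by induction that
\begin{equation}\label{eq:block}
A_j(\bar M(u)-\phi_j)+\tfrac12\norm u^2\ge\tfrac12\norm{u-\hat z_j}^2\qquad\text{for all }u.
\end{equation}
For $j=0$, this follows from \eqref{eq:cert} and $\phi_0\le f(y)\le b$. For $j\ge1$, $(1/\kappa)$-smoothness and the definition of $\bar M$ give, respectively,
\begin{align*}
\phi_{j-1}-\phi_j&\ge\ip{\hat g_j,\hat y_{j-1}-\hat x_j}+\kappa\norm{\hat g_j}^2,\\
\bar M(u)-\phi_j&\ge\ip{\hat g_j,u-\hat x_j}+\tfrac\kappa2\norm{\hat g_j}^2.
\end{align*}
Add these, with weights $A_{j-1}$ and $a_j$, to \eqref{eq:block} for $j-1$. The right-hand side becomes
\[
\tfrac12\norm{u-\hat z_{j-1}}^2+a_j\ip{\hat g_j,u-\hat z_{j-1}}+\tfrac\kappa2(A_{j-1}+A_j)\norm{\hat g_j}^2.
\]
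Since $a_j^2\le\kappa(A_{j-1}+A_j)$, \eqref{eq:block} follows. As $\bar b\le f(\hat y_J)\le\phi_J$, the history at the end of the block has $\tau\ge A_J$. This proves the claim.

Consequently $\kappa\ge\e^{-\eta}K$ throughout, and each successful block gains $(1-O(\eta))\sqrt K$ per query. If the blocks stop because $\kappa<(1+2/J)^2$, then $\sqrt K=1+O(\eta)$, and the remaining bets gain at this rate too. Only $O(\eta^{-3})\le O(\eta N)$ queries are unaccounted for, which proves (ii).
\end{proof}

\subsection{A nearly minimax optimal method}
Algorithm~\ref{alg:mm} compares its progress with a schedule $t_n$ that suffices for $\eps$-minimax optimality. It stakes its whole surplus, up to a cap, until it can pay for the fast phase.

\begin{algorithm}[H]
\caption{Betting the surplus}\label{alg:mm}
\begin{itemize}
\item Set $t_1=2-\min\{\eps,1\}/2$, $t_{n+1}=F(t_n)$, and $\bar s=\eta^3N/10$. Query $x_0$.
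\item For $n=1,2,\dots$, while $n<N$ and $p_n<n+3\eta^{-3}$:
\begin{enumerate}
\item Compute the surplus $\sigma_n=\tau_n-t_n^2/2$.
\item Bet with stake $s_n=0$ if $n<\eta N$, and with stake $s_n=\min\{\sigma_n,\bar s\}$ otherwise.
\end{enumerate}
\item Run the fast phase on the remaining queries, if any, and output \eqref{eq:out}.
\end{itemize}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:mm}(b)]
We may assume $\eps\le1$. Then $\sigma_1\ge\eps/2$. If $\sigma_n\ge0$, then $p_n\ge t_n\ge n$, so the stake is admissible. Also $F(p_n)\ge F(t_n)$, so
\begin{equation}\label{eq:surplus}
\sigma_{n+1}\ge\sigma_n-s_n+X_n\ge0,
\end{equation}
where $X_n$ is the payout. Thus $p_n\ge t_n\ge n$ up to the time $n_1\le N$ at which the loop ends.

\emph{Worst-case guarantee.} If $n_1=N$, then Lemma~\ref{lem:V} gives $F_\star(p_N)\ge V_{N-1}(t_1)\ge P-\eps/2\ge P/\sqrt{1+\eps}$. Otherwise Lemma~\ref{lem:fast}(i) gives $p_N\ge N+\eta^{-3}\ge P$. By Proposition~\ref{prop:value}, the method is $\eps$-minimax optimal.

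\emph{Adaptivity.} Let $f\in\cF_{1/K}$ and $k=k(\eps+\chi^2)\le k(\eps)$. By Proposition~\ref{prop:value} and Lemma~\ref{lem:fast}(ii),
\[
N_\ell(A,f)\ge p_N/\sqrt K\ge N-(1-1/\sqrt K)n_1-O(\eta N).
\]
This is the claim if $K<1+\eta$ or $k=N$. In the remaining case, we show that $n_1\le k+O(\eta N)$.

The first bet has stake zero, so $\theta=2$ and $\norm{g_1}\le\norm{g_0}+\norm{x_1}\le3\norm{g_0}$. Lemma~\ref{lem:cert} gives $\xi'\le\frac92\tau_2\norm{g_0}^2$, and $\tau_2\le6+X_1$. By \eqref{eq:b3} and \eqref{eq:Q}, $X_1(6+X_1)\ge2\eta\chi^2/9$. Therefore
\[
\sigma_2\ge\eps/2+\min\{1,\eta\chi^2/32\}\ge\eta2^{-k}/32,
\]
and the surplus does not decrease while the stakes are zero.

From time $\lceil\eta N\rceil$ on, we have $p_n\ge\eta N\ge\eta^{-2}$ and $\eta^2p_n\ge10\bar s$, so Lemma~\ref{lem:double} applies. Group these bets in order. Bet $n$ forms a group alone if $X_n\ge(2-C_0\eta)s_n$, and is paired with bet $n+1$ otherwise. The last bet may be left over. By \eqref{eq:surplus}, a single bet raises the surplus by at least $(1-C_0\eta)\min\{\sigma_n,\bar s\}$, and a pair raises it by at least $8\bar s$. Hence a group ends with surplus at least $\bar s$ within
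\[
3+\frac{\log_2(32\cdot2^k\bar s/\eta)}{\log_2(2-C_0\eta)}=k+O(\eta N)
\]
bets. Each later group raises the surplus by at least $\bar s/2$ per bet. The loop ends once $\sigma_n\ge9\eta^{-3}N$, since then $p_n^2\ge n^2+18\eta^{-3}N\ge(n+3\eta^{-3})^2$. This takes $O(\eta^{-6})=O(\eta N)$ more bets.
\end{proof}

\subsection{A nearly subgame perfect method}
Choose $c'\in(1/\e,\min\{c,1\})$ with $\rho(c')>\rho_0$. Algorithm~\ref{alg:sp} risks about a $c'/N$ fraction of its projected final progress at each bet, and it stops betting after one loss.

\begin{algorithm}[H]
\caption{Betting a fixed fraction}\label{alg:sp}
\begin{itemize}
\item Query $x_0$. For $n=1,2,\dots$, while $n<N$ and $p_n<\eta^{-4}N$:
\begin{enumerate}
\item Set $\gamma_n=c'(p_n+N-n)/N$.
\item Bet with stake $s_n=0$ if $n<\eta N$, and with stake $s_n=\min\{\gamma_n,1-\eta^5\}F(p_n)$ otherwise.
\item If $p_{n+1}<F(p_n)$, the bet is \emph{lost}. Use stake zero for all remaining queries and output \eqref{eq:out}.
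\end{enumerate}
\item Run the fast phase on the remaining queries, if any, and output \eqref{eq:out}.
\end{itemize}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:sp}(c)]
Until a bet is lost, $p_n\ge n$. Each positive stake therefore has $\lambda\ge\eta^6N=1/\eta$. So it is admissible, and $\alpha\le2\eta$.

\emph{Subgame guarantee.} Let $W_n=V_{N-n}(p_n)$. By Proposition~\ref{prop:value}, it suffices to show that $W_N\ge W_n/\sqrt{1+2c/N}$ for every $n$ and every $f\in\cF_1$. A bet that is not lost has $W_{n+1}\ge W_n$. If bet $n$ is lost, let $\delta=F(p_n)$. Then $p_{n+1}^2\ge\delta^2-2s_n$, and Lemma~\ref{lem:V} gives
\[
W_n-W_{n+1}\le\delta-p_{n+1}\le\frac{2s_n}{\delta+p_n}\le(1+o(1))\gamma_n\le\frac{c'+o(1)}NW_n.
\]
This is the only decrease in such a run, and it is small enough because $c'<c$. If instead the run enters the fast phase, then $W_n$ is nondecreasing until that time. From then on, $W_n\ge\eta^{-4}N$, so Lemmas~\ref{lem:V} and~\ref{lem:fast}(i) give $W_N\ge W_n-3\eta^{-3}\ge(1-3\eta/N)W_n$.

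\emph{Adaptivity.} Let $f\in\cF_{1/K}$ with $N^4\le K\le\exp(1/\eta)$. We claim that $\norm{g_i-g_0}\le\norm{g_0}/2$ for all queries made in the loop. If this holds for $i<n$, then $\norm z\le\eta^{-8}N^2\norm{g_0}$ by Lemma~\ref{lem:cert}, and $\norm y\le\max_{i<n}\norm{x_i}+\frac32\norm{g_0}$. Since $x_n$ lies between $y$ and $z$, induction gives
\[
\norm{x_n}\le\bigl(\eta^{-8}N^2+\tfrac32n\bigr)\norm{g_0}\le K\norm{g_0}/2,
\]
and the claim follows.

For $n\ge\eta N$, Lemma~\ref{lem:flat} now gives
\[
p_{n+1}-p_n\ge(1-O(\eta))\frac{p_n}{\lambda}\ge\frac{1-O(\eta)}{\max\{1-\gamma_n,\eta^5\}}.
\]
As $\gamma_n\ge c'>1/\e$, this exceeds $3/2>F(p_n)-p_n$. So no bet is lost, and $\gamma_n$ increases. While $\gamma_n\le1-\eta^5$,
\[
\gamma_{n+1}-\gamma_n\ge(1-O(\eta))\frac{c'}N\cdot\frac{\gamma_n}{1-\gamma_n}.
\]
The number of such bets with $\gamma_n\in[\gamma,\gamma+\eta)$ is thus at most $1+(1+O(\eta))\eta N(1-\gamma)/(c'\gamma)$. Summing over $\gamma=c',c'+\eta,\dots$ bounds their total number by
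\[
\frac N{c'}\int_{c'}^1\frac{1-\gamma}\gamma\,d\gamma+O(\eta N)=(1-\rho(c'))N+O(\eta N).
\]
Each later bet gains at least $\eta^{-5}/2$, so the loop ends within $O(\eta N)$ more bets. Lemma~\ref{lem:fast}(ii) yields $N_\ell(A,f)\ge p_N/\sqrt K\ge(\rho(c')-O(\eta))N\ge\rho_0N$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
\subsection{Overview of the construction}
We run the method on an affine or nearly affine function. At each query, the oracle could instead give a response that punishes a long step. The method must keep its guarantee after that response, and this limits the step that it actually takes. Once we know that the progress is small at time $n$, the oracle switches to the hardest $\ell$-smooth continuation.

\subsection{Construction}\label{sec:construction}
Fix a history and a convex function $\psi$ with $\psi(x_i^+)\le f_i^+$ for all $i$. Define
\[
h=\max\{M,\psi\},\qquad f_\psi(x)=\min_u\bigl\{h(u)+\tfrac12\norm{x-u}^2\bigr\}.
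\]
The Moreau envelope $f_\psi$ is convex and $1$-smooth, and it has the same minimizers and minimum as $h$. Also $g=\nabla f_\psi(x)$ if and only if $g\in\partial h(x-g)$, and then $f_\psi(x)-\norm g^2/2=h(x-g)$. By \eqref{eq:Q}, $h(x_i^+)=f_i^+$ and $g_i\in\partial h(x_i^+)$, so $f_\psi$ agrees with the history. Taking $\psi\equiv b$ shows that every history agrees with a member of $\cF_1$, even one generated by an affine function.

Suppose $\psi$ is affine and the next query $x$ is answered by $f_\psi$, with gradient $g$. Then the extended history satisfies
\begin{equation}\label{eq:reply}
M'\le h,\qquad b'\ge\min\{b,\psi(x-g)\},\qquad g\in\conv\{g_0,\dots,g_{n-1},\nabla\psi\}.
\end{equation}
Let $S$ be the span of $x$ and all $x_i$ and $g_i$. Since $d\ge2N+1$, there is a unit vector $\nu\perp S$.

The next lemma punishes a query that advances a distance $a$ beyond the points $x_i^+$ in a direction $v$.

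\begin{lemma}\label{lem:punish}
Let $v\in S$ be a unit vector, $B=\max_i\ip{v,x_i^+}$, and $a=\ip{v,x}-B$. Suppose $a>0$ and $a\ge\max_i\ip{v,g_i}$. Let $u\in S$ have $\xi_u:=b-M(u)>0$, and let $r=(\ip{v,u}-B)_+$. Then some response to $x$ gives a history with
\[
\tau'\le\frac{\norm u^2}{2\xi_u}+\frac{2(\xi_u+ar)}{a^2}.
\]
In particular, if $g_i=-v$ for all $i<n$, then some response gives $\tau'\le\tau(1+1/a)$.
\end{lemma}
\begin{proof}
Set $t=a\xi_u/(2\xi_u+ar)\in(0,a)$ and $\omega=\sqrt{t(a-t)}$. Respond with $f_\psi$, where
\[
\psi(\cdot)=b+t(\ip{v,\cdot}-B)+\omega\ip{\nu,\cdot}.
\]
This is allowed because $\psi(x_i^+)\le b$. By \eqref{eq:reply}, $g=\beta(tv+\omega\nu)+(1-\beta)\bar g$ for some $\beta\in[0,1]$ and $\bar g\in\conv\{g_i\}$. Then
\[
\psi(x-g)=b+(1-\beta)t(a-\ip{v,\bar g})\ge b,
\]
so $b'=b$. The point $u'=u-\nu(\xi_u+tr)/\omega$ satisfies $h(u')\le b-\xi_u$ and
\[
\norm{u'}^2=\norm u^2+\frac{(\xi_u+tr)^2}{t(a-t)}=\norm u^2+\frac{4\xi_u(\xi_u+ar)}{a^2}.
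\]
Using $u'$ in \eqref{eq:tau} proves the first claim. For the second, take $u=(B+r)v$ with $r=Ba/(a+2)$, so that $\xi_u=r$. The bound becomes $2B(1+1/a)$, and $\tau=2B$ by \eqref{eq:affine}.
\end{proof}

\begin{lemma}\label{lem:switch}
Run a method $A$ on $f(x)=-\ip{v,x}$ with $\norm v=1$. For every $1\le n\le N$ and $K\ge1$,
\[
N_{1/K}(A)\le p_n/\sqrt K+N-n+3+\ln N.
\]
\end{lemma}
\begin{proof}
Multiplication by $K$ maps $\cF_{1/K}$ onto $\cF_1$. By \eqref{eq:affine}, the history $\{(x_i,Kf_i,Kg_i)\}_{i<n}$ has $\tau=2+(\tau_n-2)/K$, so its progress is at most $p_n/\sqrt K+2$. Proposition~\ref{prop:value} gives $N_{1/K}(A)\le V_{N-n}(p_n/\sqrt K+2)$. Now apply Lemma~\ref{lem:V}.
\end{proof}

Taking $n=N$ and $K\to\infty$ shows that no method adapts to arbitrarily small $\ell$. Thus Theorems~\ref{thm:mm}(b) and~\ref{thm:sp}(c) need some lower limit on $\ell/L$.

\subsection{The limit for minimax optimal methods}
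\begin{proof}[Proof of Theorem~\ref{thm:mm}(a)]
If $\eps N>1/10$, then $k(\eps)=O(\log N)$, and Lemma~\ref{lem:switch} with $n=1$ suffices. Otherwise, let $n$ be the largest integer in $[1,N]$ with $2^n\eps N\le1/5$. Then $n\ge k(\eps)-\log_2(10N)$.

Set $t_1=2-3\eps N\ge1$ and $t_{j+1}=F(t_j)$. By Lemma~\ref{lem:V} and $P\le2N$,
\[
V_{N-j}(t_j)=V_{N-1}(t_1)\le P-\eps N\le P(1-\eps/2)\le P/\sqrt{1+\eps}.
\]
By Proposition~\ref{prop:value}, every history of $j$ responses that the method can generate has progress at least $t_j$.

Run the method on $f(x)=-\ip{v,x}$ with $\norm v=1$, and let $\sigma_j=\tau_j-t_j^2/2\ge0$. Note that $\sigma_1\le6\eps N$. Suppose $j<n$ and $\sigma_j\le1$. Write $t=t_{j+1}\ge2$, so that $t^2/2=\tau_j+t-\sigma_j$, and let $a=\ip{v,x_j}-\max_{i<j}\ip{v,x_i^+}$. If $a>0$, Lemma~\ref{lem:punish} forces $\tau_j(1+1/a)\ge t^2/2$. So, whatever the sign of $a$, we have $a\le\tau_j/(t-\sigma_j)$. By \eqref{eq:affine}, the affine response gives
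\[
\tau_{j+1}=\tau_j+2(a+1)_+\le\tau_j+\frac{t^2}{t-\sigma_j}.
\]
Since $t_{j+1}^2/2-t_j^2/2=t$, this says that
\[
\sigma_{j+1}\le\sigma_j+\frac{t\sigma_j}{t-\sigma_j}\le\frac{2\sigma_j}{1-\sigma_j/2}.
\]
Equivalently, the quantity $\sigma_j/(1+\sigma_j/2)$ at most doubles. By induction, it is at most $2^{j-1}\cdot6\eps N\le3/5$ for all $j\le n$, which keeps $\sigma_j\le1$.

We conclude that $p_n\le t_n+1\le n+O(\log N)$. Lemma~\ref{lem:switch} completes the proof.
\end{proof}

\subsection{The limit for subgame perfect methods}
Suppose an $\eps$-subgame perfect method has generated $n<N$ responses, with finite progress $p$. Let $p'\ge p$ be the progress after any response to its next query. Proposition~\ref{prop:value} and Lemma~\ref{lem:V} give
\[
(1-\eps/2)V_{N-n}(p)\le V_{N-n-1}(p')\le V_{N-n}(p)-1+p'-p.
\]
Since $\tau'-\tau\ge p(p'-p)$, every response must satisfy
\begin{equation}\label{eq:must}
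\tau'-\tau\ge p\left(1-\frac\eps2V_{N-n}(p)\right).
\end{equation}
We combine this with Lemma~\ref{lem:punish} to confine the queries. For $c\in(0,1)$, define
\[
T_c=\frac1c\int_c^1\frac{1-\gamma}\gamma\,d\gamma=1-\frac{1+\ln c}c.
\]

\begin{proposition}\label{prop:confine}
Fix $c\in(0,1)$ and $T\in(0,1]$ with $T<T_c$. There is a constant $C$ such that the following holds for large $N$. Run a $(2c/N)$-subgame perfect method on an $N^{-3}$-smooth convex function with $g_0\neq0$, which need not have a minimizer. Let $v_0=-g_0/\norm{g_0}$ and $B_n=\max_{i<n}\ip{v_0,x_i^+}$. Then, for $1\le n\le TN$,
\[
\max_{i<n}\norm{x_i}\le CN^2\norm{g_0}\qquad\text{and}\qquad4B_n\le(N/c)^2\norm{g_0}.
\]
\end{proposition}
\begin{proof}
We measure lengths in units of $\norm{g_0}$, so that $\norm{g_0}=1$. The solution of $\dot\gamma=c\gamma/(1-\gamma)$ with $\gamma(0)=c$ reaches $1$ at time $T_c$. Hence, for a small fixed $\zeta>0$, the solution of
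\[
\dot\gamma=c\left(\frac\gamma{1-\gamma}+\zeta\right),\qquad\gamma(0)=c(1+\zeta),
\]
stays below some $\bar\gamma<1$ on $[0,T]$. It is increasing and convex. Set $\gamma_n=\gamma(n/N)$ and $q_n=N\gamma_n/c-N+n$. Then
\begin{equation}\label{eq:q}
\zeta N\le q_n\le N/c,\qquad q_{n+1}-q_n\ge\frac1{1-\gamma_n}+\zeta.
\end{equation}
Let $C=4/(c(1-\bar\gamma))$. We prove by induction that
\[
4B_n\le q_n^2\qquad\text{and}\qquad\max_{i<n}\norm{x_i}\le CnN.
\]
This holds for $n=1$. Assume it for some $n$ with $n+1\le TN$. All error terms below are uniform in $n$, the function, and the method.

\emph{The history is nearly affine.} For $i<n$, smoothness gives $\norm{g_i+v_0}=O(1/N)$ and $f_i=f_0-\ip{v_0,x_i}+O(N)$. So there is $E=O(N)$ such that
\[
\bigl|\,b-M(u)-(\ip{v_0,u}-B_n)\bigr|\le E\qquad\text{whenever }\norm u\le N^2/c^2.
\]
Using $u=2(B_n+E)v_0$ in \eqref{eq:tau} gives
\begin{equation}\label{eq:tauB}
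\tau\le2B_n+O(N),\qquad\text{and hence}\qquad p\le q_n+O(1).
\end{equation}
By Lemma~\ref{lem:cert}, $\norm z\le(1+O(1/N))\tau$, and so $\xi\le\tau$.

\emph{A bound on the advance in each direction.} By \eqref{eq:must}, \eqref{eq:tauB}, and Lemma~\ref{lem:V}, every response to $x_n$ has $\tau'-\tau\ge p(1-\gamma_n-o(1))$. Take a unit vector $v\in S$, and define $a$ and $r$ as in Lemma~\ref{lem:punish} with $u=z$. If $a\ge N^{2/3}$, that lemma applies and $2\xi/a^2\le p^2/a^2=o(p)$. Therefore
\begin{equation}\label{eq:adv}
a\le\max\left\{N^{2/3},\ \frac{(2+o(1))\,r}{p(1-\gamma_n)}\right\}.
\end{equation}
For every $v$, we have $r\le\norm z+\norm{x_0^+}\le2\tau=p^2$.

\emph{The norm of $x_n$.} If $x_n\notin\conv\{x_i^+\}_{i<n}$, let $v$ point from its projection on this hull to $x_n$. Then $a$ is the distance to the hull, and \eqref{eq:adv} gives $a\le3N/(c(1-\bar\gamma))$. In either case, $\norm{x_n}\le C(n+1)N$.

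\emph{The advance along $v_0$.} For $v=v_0$, \eqref{eq:tauB} gives $r\le(\norm z-B_n)_+\le p^2/4+O(N)$. Together with $r\le p^2$, this yields $r/p\le p/4+O(\sqrt N)\le(1+o(1))q_n/4$. Since $B_{n+1}\le B_n+a_++2$, \eqref{eq:adv} and \eqref{eq:q} give
\[
4B_{n+1}\le q_n^2+\frac{(2+o(1))q_n}{1-\gamma_n}\le q_{n+1}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sp}(a)]
We may assume $g_0\ne0$. Since $c<1/\e$, we have $T_c>1$. Proposition~\ref{prop:confine} with $T=1$ gives $\norm{x_i^+}=O(N^2)\norm{g_0}$ for all $i<N$.

Suppose the output $x_N$ is at distance $a>0$ from $\conv\{x_i^+\}_{i<N}$. Let $v$ be the unit vector from its projection to $x_N$, and let $B=\max_{i<N}\ip{v,x_i^+}$. Take $\psi=b+a(\ip{v,\cdot}-B)_+$. Then $f_\psi$ agrees with the history, attains its minimum $b$ at $y$, and has $f_\psi(x_N)\ge b+a^2/2$. The method is $\eps$-minimax optimal, so $a^2/2\le(1+\eps)\norm y^2/P^2$.

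Thus $\norm{x_N}=O(N^2)\norm{g_0}$ in all cases. By convexity, $f(x_N)\ge f(x_0)-O(N^2)\norm{g_0}^2$. The result follows from $\norm{g_0}^2\le2N^{-3}(f(x_0)-f_\star)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sp}(b)]
For $c\ge1$, use Lemma~\ref{lem:switch} with $n=1$. The case $c<1/\e$ follows from the case $c=1/\e$. So let $1/\e\le c<1$, in which case $T_c=1-\rho(c)\in(0,1]$. Fix $T\in(0,T_c)$ and set $n=\lfloor TN\rfloor$. On $f(x)=-\ip{v,x}$ with $\norm v=1$, Proposition~\ref{prop:confine} and \eqref{eq:affine} give $p_n\le N/c\le\e N$. By Lemma~\ref{lem:switch},
\[
N_\ell(A)\le\bigl(1-T+\e/\sqrt K\bigr)N+O(\log N).
\]
Since $T$ can be taken arbitrarily close to $T_c$, the claim follows.
\end{proof}

\section{Conclusion and discussion}
In the game of \cite{GSW}, a subgame perfect method cannot also adapt to the smoothness constant. The obstruction survives a relaxation by $1+2c/N$ for every $c<1/\e$, and it applies to every $(L/N^3)$-smooth function. Minimax optimality is much less restrictive. Relaxing it by $1+2^{-k}$ leaves a delay of $k+o(N)$ queries for $k\le N$. The difference arises because a subgame perfect method must keep the progress that favorable responses give it, while a minimax optimal method may put that progress at risk.

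Several questions remain. Our lower bounds concern deterministic methods. For subgame perfection, our bounds match only for very small $\ell/L$, and the trade-off at a fixed ratio is open. We have not optimized the exponents $1/7$, $6/7$, $3$, and $4$. Finally, our algorithms serve to show that the lower bounds are sharp. They use the full history and exact arithmetic, and we make no claim about their practical performance.

\begin{thebibliography}{99}
\bibitem{DT} Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.}, 2014.
\bibitem{KF} D.~Kim and J.~A. Fessler. Optimized first-order methods for smooth convex minimization. \emph{Math. Program.}, 2016.
\bibitem{Drori} Y.~Drori. The exact information-based complexity of smooth convex minimization. \emph{J. Complexity}, 2017.
\bibitem{GSW} B.~Grimmer, K.~Shu, and A.~L. Wang. Beyond minimax optimality: a subgame perfect gradient method. arXiv:2412.06731.
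\bibitem{GJP} B.~Grimmer, S.~Jo, and C.~Park. On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization. arXiv:2609.07671.
\bibitem{GW} B.~Grimmer and A.~L. Wang. Subgame perfect methods in nonsmooth convex optimization. arXiv:2511.13639.
\bibitem{AH} Optimal acceleration from arbitrary first-order histories. arXiv:2612.28443.
\bibitem{Nes} Yu.~Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.}, 2015.
\bibitem{Lan} G.~Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.}, 2015.
\bibitem{LL} T.~Li and G.~Lan. A simple uniformly optimal method without line search for convex optimization. arXiv:2310.10082.
\bibitem{SM} J.~J. Suh and S.~Ma. An adaptive and parameter-free Nesterov's accelerated gradient method for convex optimization. arXiv:2505.11670.
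\bibitem{LG} A.~Luner and B.~Grimmer. A practical adaptive subgame perfect gradient method. arXiv:2510.21617.
\bibitem{PR} C.~Park and E.~K. Ryu. Optimal first-order algorithms as a function of inequalities. \emph{J. Mach. Learn. Res.}, 2024.
\bibitem{CH} Y.~Carmon and O.~Hinder. The price of adaptivity in stochastic convex optimization. \emph{COLT}, 2024.
\bibitem{YY} S.~Yang and Y.~Yang. Optimal parameter-free gradient minimization in $\ell_p$ geometry. arXiv:2608.26688.
\bibitem{SB} Stepsize-based acceleration of gradient descent with unknown smoothness constants. arXiv:2612.49304.
\bibitem{OP} F.~Orabona and D.~P\'al. Coin betting and parameter-free online learning. \emph{NeurIPS}, 2016.
\bibitem{GN} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 2015.
\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 2017.
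\end{thebibliography}

\appendix
\section{Deferred proofs}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
We have $b-M(u)\le-\ip{g_0,u}-\norm{g_0}^2\le\norm u^2/4$, so $\tau\ge2$. If $n=1$, both inequalities are tight at $u=-2g_0$. Extending the history can only raise $M$ and lower $b$, so it cannot decrease $\tau$.

If $\tau=\infty$, then $M\ge b$ everywhere. For every $x$, \eqref{eq:Q} gives $f(x)\ge M(x-\nabla f(x))\ge b\ge f(y)$.

If $\tau<\infty$, then $g_0\ne0$ and the open set $\{M<b\}$ is bounded away from the origin. The ratio in \eqref{eq:tau} tends to infinity at the boundary of this set and as $\norm u\to\infty$, so it has a minimizer $z$. The left-hand side of \eqref{eq:cert} is $1$-strongly convex, nonnegative, and zero at $z$. This gives \eqref{eq:cert}, uniqueness, and $z\in-\tau\partial M(z)\subseteq-\tau\conv\{g_i\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:V}]
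Both $F'(p)$ and $F_\star'(p)$ lie in $[(1+p^{-2})^{-1/2},1]$, and $F(p)\ge p+1$. For $p\ge1$, the chain rule gives
\[
1\ge V_j'(p)\ge\prod_{i\ge1}(1+i^{-2})^{-1/2}\ge\exp(-\pi^2/12)\ge1/\e.
\]
For $q=F^j(p)$, we have $\frac12+F(q)^2=\frac52+q^2+2\sqrt{1+q^2}\ge\bigl(1+\sqrt{1/2+q^2}\bigr)^2$. This says that $V_{j+1}(p)\ge V_j(p)+1$. The last claim follows by summing $1\le F(q)-q\le1+1/(2q)$ along the iterates and using $q\le F_\star(q)\le q+1$ for $q\ge2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
We use Lemma~\ref{lem:bet} and the functions $f_\psi$ of Section~\ref{sec:construction}, neither of which depends on this proposition. By Lemma~\ref{lem:cert}, we may assume $\tau<\infty$. Let $\delta=F(p)$ and $\delta_\star=F_\star(p)/\sqrt2$, so that $\delta^2=2\tau+2\delta$ and $\delta_\star^2=\tau+\delta_\star$. We argue by backward induction on $n$.

Let $n=N$. The output \eqref{eq:out} satisfies $\tau(y-x_N)+\delta_\star(z-x_N)=0$. Put $u=x_\star$ in \eqref{eq:cert}, use $M(x_\star)\le f_\star$, and add $\tau Q_{m,N}+\delta_\star Q_{\star,N}\ge0$, where $g_\star=0$. The result is
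\[
\delta_\star^2(f_\star-f(x_N))+\tfrac12\norm{x_\star}^2\ge\tfrac12\norm{z-\delta_\star g_N-x_\star}^2\ge0.
\]
So $\Val(\cH)\le1/\delta_\star^2=2/F_\star(p)^2$.

Conversely, given any output $x$, choose $\nu\perp S$ and set $\omega=\sqrt{\xi/\delta_\star}$ and $\psi=\max\{b+\omega\ip{\nu,\cdot},\,b-\xi\}$. Then $f_\psi$ attains its minimum $b-\xi$ at $z-\xi\nu/\omega$, whose squared norm is $(2\tau+\delta_\star)\xi$. Also $f_\psi(x)\ge b-\omega^2/2$. The normalized suboptimality is thus at least $(2-1/\delta_\star)/(2\tau+\delta_\star)=1/\delta_\star^2$.

Now let $n<N$. A bet with stake zero ensures $p'\ge F(p)$. Conversely, given any query $x$, choose $\nu\perp S$, set $\omega=\sqrt{\xi/\delta}$, and respond with $f_\psi$ for $\psi=b+\omega\ip{\nu,\cdot}$. By \eqref{eq:reply}, $b'\ge b-\omega^2$ and $M'(z-\xi\nu/\omega)\le b-\xi$. Hence
\[
\tau'\le\frac{2\tau+\delta}{2(1-1/\delta)}=\frac{\delta^2}2,
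\]
that is, $p'\le F(p)$. Since $V_{N-n}=V_{N-n-1}\circ F$ and $V_{N-n-1}$ is increasing, the induction is complete.
\end{proof}
\end{document}
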